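# The Toll Bill for Minimum Risk Routing of Hazardous Materials

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every road segment can be tolled, nonnegative tolls can steer all carriers of a hazardous material onto minimum risk routes. In this paper, we ask how much the carriers must then pay, and how this depends on the pattern of origins and destinations. On directed networks, every pattern falls into one of three classes. With at most two shipments, a common origin or a common destination, nothing needs to be paid. If two origins or destinations cover all shipments, no truck needs to pay more than the total length of the network, and this bound is best possible for the class. For every other pattern, even one with three shipments, the worst-case bill is exponential in the number of nodes. On networks of symmetric two-way roads, the worst-case bill for $k$ shipments lies between $2^{\Omega(k^2)}$ and $2^{O(k^2\log k)}$ times the network length.

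**Keywords.** Hazardous materials transportation, toll-setting, network design, inverse optimization, shortest paths.

## Introduction

A regulator who wants to keep hazardous materials (*hazmats*) away from populated areas usually has to act on the roads, since the carriers choose their own routes. Marcotte et al. (2007) compared two ways of doing so: closing road segments and tolling them. They observed that the two policies are equivalent for one shipment, and gave an example with three shipments where tolls do better. They also proved that minimum risk can always be reached when all segments can be tolled, and computed the cheapest such tolls by inverse optimization. In their Western Ontario study, the tolls collected came to less than one percent of the travel costs.

The size of this bill matters, because the policy needs the carriers' acceptance. It also matters computationally, because the integer programs used for toll-setting place a cap on the tolls. One might expect the bill to be moderate whenever a product moves between only a few plants and terminals.

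In this paper, we determine for which origin-destination (O-D) patterns this expectation is correct. Consider $k$ shipments of one hazmat type, and let $\nu$ be the least number of origins and destinations needed to cover them. We measure the least average toll per truck that enforces minimum risk, in units of the total network length. On directed networks with $n$ nodes, all of whose arcs can be tolled, the worst case for a fixed pattern is as follows.

| O-D pattern | Worst-case bill |
|---|---|
| $k\le 2$ or $\nu=1$ | $0$ (closures suffice) |
| $k\ge3$ and $\nu=2$ | between $1/2$ and $1$ |
| $\nu\ge3$ | $2^{\Theta(n)}$ |

The exponential case already occurs with three trucks on a planar network. It implies that big-M constants derived from longest paths are not valid in general for the hazmat toll problem. We also show that tolerating a relative excess risk $\varepsilon$ reduces the worst-case bill to $\Theta(1/\varepsilon)$. Finally, when all roads are two-way and symmetric, the bill is bounded in terms of $k$ alone, and its worst case is $2^{k^{2+o(1)}}$.

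Section 1 reviews related work and Section 2 sets up the model. Section 3 treats the patterns with $\nu\le2$. Section 4 presents the three-shipment example and its consequences, and Section 5 deals with two-way networks.

## 1 Overview of the Literature

Two streams of research bear on our question. The first concerns the regulation of road use. Kara and Verter (2004) introduced the bilevel hazmat network design problem, and Marcotte et al. (2007) its toll-setting counterpart. Minimum revenue tolls had earlier been studied for congestion, for instance by Dial (1999). For users with different values of time, Fleischer et al. (2004) gave an exponential upper bound on the tolls needed in multicommodity networks, and Fleischer (2005) gave a linear bound for a single origin.

The second stream asks how large arc weights must be for given paths to be shortest. The closest work is that of Bernstein et al. (2024). They showed that a ratio $O(n)$ between the largest and smallest weights suffices in acyclic graphs, whereas directed and undirected graphs may require $2^{\Omega(n)}$. Wang and Wein (2026) obtained exponential lower bounds for integer weights in layered acyclic graphs. The preprint arXiv:2612.47681 sharpens the integer bound to $2^{\Theta(n^2)}$ and also treats real weights.

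Exponential weights are therefore not new in themselves. The constructions of Bernstein et al., however, prescribe $\Theta(n)$ paths, so each doubling uses new shipments. To our knowledge, it was not known that three paths suffice in the directed case, that two hubs never do, or that $k$ undirected paths can force $\Omega(k^2)$ doublings.

We borrow several devices from this literature. Proposition 2 builds on the use of a node ordering as a potential in the acyclic bound of Bernstein et al. Section 5 uses their idea of summing inequalities over five-node layers, and the symmetrization of weights that they credit to Bodwin (2019). The amplification of small differences in a layered graph is in the spirit of the two more recent papers.

## 2 Mathematical Formulation

Let $G=(N,A)$ be a directed network with $n$ nodes. Each arc $a$ has a length (travel cost) $c_a>0$ and a risk $\rho_a\ge0$. Since the toll problem separates by hazmat type, we consider a single type. There are $k$ shipments with distinct O-D pairs. Shipment $s$ sends $q_s$ trucks from $O_s$ to a different node $D_s$ that is reachable from $O_s$. The set of O-D pairs, up to a renaming of nodes, is the *pattern* of the instance. Paths are simple, and arc values are summed along paths.

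**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $L$ | total network length, $\sum_{a\in A}c_a$ |
| $t_a\ge 0$ | toll on arc $a$ |
| $w_a$ | carrier's cost on arc $a$, equal to $c_a+t_a$ |
| $P[u,v]$ | portion of path $P$ from $u$ to $v$ |
| $\Delta\pi(a)$ | $\pi(v)-\pi(u)$, for $a=(u,v)$ and $\pi:N\to\mathbb R$ |

A *hub* is either an origin, which covers the shipments leaving from it, or a destination, which covers those bound for it. Let $\nu$ be the least number of hubs covering all shipments, a node used in both roles being counted twice. By König's theorem, $\nu$ is also the largest number of shipments with pairwise distinct origins and pairwise distinct destinations.

### 2.1 The toll bill

A toll vector *enforces* the routes $P_1,\dots,P_k$ if each $P_s$ is a $w$-shortest path from $O_s$ to $D_s$. The *bill* of an instance is

$$B=\min\ \frac{\sum_s q_s\,t(P_s)}{L\sum_s q_s},\tag{1}$$

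where the minimum is taken over all choices of minimum risk routes and all tolls enforcing them. For fixed routes, this is the inverse optimization problem IO of Marcotte et al. (2007), up to normalization.

Unused arcs can be given prohibitive tolls at no cost in (1), which amounts to closing them. Thus $B=0$ exactly when closures alone achieve minimum risk.

For upper bounds, we fix a positive vector $r$ close to $\rho$ such that $r$-shortest paths are unique and have minimum risk. The $r$-shortest paths of the shipments are the *reference routes*. They are enforced by $t=Mr-c$ for large $M$. Adding a small multiple of $r$ to any tolls enforcing them removes all ties, at an arbitrarily small cost. In our lower bounds, minimum risk routes are unique. Tie-breaking therefore plays no essential role.

### 2.2 A formulation with one potential per hub

Assign each shipment to one of $\nu$ covering hubs, and let $A_i$ be the set of arcs on the reference routes of hub $i$. Consider potentials $\pi^1,\dots,\pi^\nu:N\to\mathbb R_{\ge0}$ such that

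$$\Delta\pi^i(a)\ge c_a,\qquad \Delta\pi^i(a)\ge\Delta\pi^j(a)\qquad\forall\, i,\ a\in A_i,\ j\ne i.\tag{2}$$

**Lemma 1.** *System (2) is feasible. Every solution yields tolls that enforce the reference routes, with $w(P_s)\le\max_{i,v}\pi^i(v)$ for all $s$.*

*Proof.* Let $R=\sum_a r_a$, and let $d$ be the $r$-distance truncated at $R$. Set $\pi^i(v)=M\,d(O,v)$ if hub $i$ is an origin $O$, and $\pi^i(v)=M(R-d(v,D))$ if it is a destination $D$. Then $\Delta\pi^i\le Mr$ on all arcs, with equality on $A_i$. Hence (2) holds for large $M$.

Given any solution, set $w_a=\max\{c_a,\max_j\Delta\pi^j(a)\}$. Then $w\ge\Delta\pi^i$ on all arcs, with equality on $A_i$. A route of hub $i$ therefore costs $\pi^i(D_s)-\pi^i(O_s)$, and no path with the same ends costs less. □

We will also use a standard estimate.

**Lemma 2.** *Let $E$ have entries in $\{0,\pm1\}$, with at most $\sigma\ge1$ nonzero entries per row, and let $|b_i|\le L$ for all $i$. If $\{x\in\mathbb R^p: x\ge0,\ Ex\ge b\}$ is nonempty, it contains a point whose coordinates are at most $p\,\sigma^{(p-1)/2}L$.*

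*Proof.* Apply Cramer's rule at a vertex. The denominator is a nonzero integer. Expand the numerator along the right-hand side column, and bound each cofactor by $\sigma^{(p-1)/2}$ using Hadamard's inequality. □

Applying Lemma 2 to (2), with $p=\nu n$ and $\sigma=4$, gives

$$B\le \nu n\,2^{\nu n}.\tag{3}$$

## 3 Enforcing Minimum Risk with at Most Two Hubs

### 3.1 When closures are as good as tolls

We first extend the equivalence known for a single shipment.

**Proposition 1.** *If $\nu=1$ or $k\le2$, then $B=0$.*

*Proof.* Close every arc outside the reference routes. It suffices to show that each shipment has only one path left. If $\nu=1$, the uniqueness of $r$-shortest paths implies that the routes form a tree directed away from the hub or toward it, and the claim follows.

Now let $P$ and $Q$ be the only two routes. Suppose that $P\cup Q$ contains a path $P'\neq P$ with the same ends as $P$. Let $u$ be the node where $P'$ first leaves $P$, and let $v$ be its next node on $P$. As $P'$ is simple, $v$ comes after $u$ on $P$. No arc of $P'[u,v]$ lies on $P$, so $P'[u,v]=Q[u,v]$. Then $P[u,v]$ and $Q[u,v]$ are distinct $r$-shortest paths, a contradiction. The same argument applies to $Q$. □

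### 3.2 No truck pays more than the length of the network

With two hubs, the constraints that couple the potentials in (2) involve only the order of the values of $\pi^1-\pi^2$. This allows the potentials to be compressed.

**Proposition 2.** *If $\nu=2$, minimum risk can be enforced with every truck spending at most $L$ on travel and tolls together. In particular, $B\le1$. No smaller constant bounds $B$ over all instances with two origins.*

*Proof.* Take a solution of (2), and let $\varphi=\pi^1-\pi^2$. Let the order $\prec_1$ list the nodes by increasing $\varphi$, and let $\prec_2$ list them by decreasing $\varphi$. In both orders, break ties by increasing $\pi^1$, and then by a fixed numbering of the nodes.

Every arc of $A_i$ points forward in $\prec_i$. Indeed, $\Delta\varphi\ge0$ on $A_1$ and $\Delta\varphi\le0$ on $A_2$, while a used arc with $\Delta\varphi=0$ has $\Delta\pi^1=\Delta\pi^2>0$.

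Let $\ell(u)$ be the total length of the arcs leaving $u$, and define

$$\hat\pi^i(v)=\sum_{u\prec_i v}\ell(u)\in[0,L].$$

Let $a=(u,v)\in A_i$, and let $j$ be the other hub. Then $\Delta\hat\pi^i(a)\ge\ell(u)\ge c_a$. If $\varphi(u)\ne\varphi(v)$, then $v\prec_j u$, so $\Delta\hat\pi^j(a)\le0$. If $\varphi(u)=\varphi(v)$, the same nodes lie between $u$ and $v$ in both orders, so $\Delta\hat\pi^j(a)=\Delta\hat\pi^i(a)$. Hence $\hat\pi$ satisfies (2), and Lemma 1 gives the upper bound.

For the last statement, fix $m\ge2$ and place the nodes

$$O,\ v_1,u_1,e_1,\ \dots,\ v_{m-1},u_{m-1},e_{m-1},\ v_m,u_m,\ O'$$

on a line in this order. The network is the union of the following routes, and the risk of an arc is the distance between its ends:

- rightward: $(O,v_1,v_2,\dots,v_m)$ and $(O,u_1,e_1,u_2,\dots,e_{m-1},u_m)$;
- leftward: $(O',u_1)$, and $(O',u_j,v_j,e_{j-1})$ for $2\le j\le m$.

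Each route is the only monotone path between its ends, and so the only one of minimum risk. Give the arc $(O,u_1)$ a large integer length $\Lambda$, and all other arcs length one.

For enforcing tolls, let $X$ be the cost of the route from $O$ to $v_m$, and let $g_j=w(O',u_j)$. For $j\ge2$, comparing the two ways of entering $e_{j-1}$ from each origin gives

$$\Lambda+w(u_{j-1},e_{j-1})\le X+w(v_j,e_{j-1}),$$
$$g_j+w(v_j,e_{j-1})\le g_{j-1}+w(u_{j-1},e_{j-1}).$$

Thus $g_{j-1}\ge g_j+\Lambda-X$, and so $g_1+(m-1)X\ge(m-1)\Lambda$. Send $\Lambda$ trucks from $O'$ to $u_1$, send $(m-1)\Lambda$ trucks from $O$ to $v_m$, and send one truck on every other route. As $\Lambda\to\infty$, we get $B\ge1-1/m-o(1)$. □

## 4 Enforcing Minimum Risk for Three Shipments

### 4.1 The bill can be exponential

For $m\ge1$, let $G_m$ be the union of the three arc-disjoint paths

$$\begin{aligned}
P_1&=(h,x_1,y_1,x_2,y_2,\dots,x_m,y_m,x_{m+1}),\\
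P_2&=(x_{m+1},z_m,x_m,\dots,z_1,x_1,h),\\
P_3&=(y_m,\dots,y_1,h,z_1,\dots,z_m).
\end{aligned}$$

This network has $3m+2$ nodes and $6m+2$ arcs. It is planar, as can be seen by placing $h$ at $(0,0)$, $x_j$ at $(2j-1,0)$, $y_j$ at $(2j,-1)$ and $z_j$ at $(2j,1)$. The risks are

$$\rho(x_j,y_j)=\rho(z_j,x_j)=2^j-1,\qquad \rho(y_j,x_{j+1})=\rho(x_{j+1},z_j)=1,$$

and zero on all other arcs. Let $T_j=w(P_1[h,x_j])+w(P_2[x_j,h])$ be the cost of the round trip between $h$ and $x_j$.

**Proposition 3.** *Each of $P_1,P_2,P_3$ is the unique minimum risk path between its ends in $G_m$. Whatever the arc lengths, all tolls enforcing these routes satisfy $T_{j+1}\ge2T_j$ for $1\le j\le m$. Consequently,*

$$t(P_1)+t(P_2)\ge 2^m c(h,x_1)-L.\tag{4}$$

*Proof.* The only risk-free arcs outside $P_3$ are $(h,x_1)$ and $(x_1,h)$, so $P_3$ is the only risk-free path between its ends.

For $P_1$, set $\pi(h)=\pi(z_j)=0$, $\pi(x_j)=2^j-2$ and $\pi(y_j)=2^{j+1}-3$. Then $\Delta\pi\le\rho$ on all arcs, with equality on $P_1$. Among the arcs entering a node $x_j$ or $y_j$, only that of $P_1$ satisfies equality. Tracing a minimum risk path back from $x_{m+1}$ therefore gives $P_1$. Reversing all arcs and exchanging each $y_j$ with $z_j$ preserves the network and its risks, which gives the claim for $P_2$.

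Subpaths of cheapest paths are cheapest, so enforcing tolls satisfy

$$\begin{aligned}
w(P_1[h,x_j])&\le w(P_3[h,z_j])+w(z_j,x_j),\\
w(P_2[x_j,h])&\le w(x_j,y_j)+w(P_3[y_j,h]),\\
w(P_3[y_j,z_j])&\le w(y_j,x_{j+1})+w(x_{j+1},z_j).
\end{aligned}$$

When these inequalities are added, the terms in $P_3$ cancel. What remains is

$$T_j\le w(x_j,y_j)+w(y_j,x_{j+1})+w(x_{j+1},z_j)+w(z_j,x_j)=T_{j+1}-T_j.\tag{5}$$

Finally, $w(P_1)+w(P_2)=T_{m+1}\ge2^mT_1$, which implies (4). □

### 4.2 Classification of the O-D patterns

We can now establish the table given in the Introduction. For a pattern $K$, let $B_K(n)$ be the supremum of $B$ over the directed instances with pattern $K$ and at most $n$ nodes.

**Proposition 4.** *Let $K$ have $k$ shipments and hub number $\nu$, and let $n\ge2k+8$.*

*(i) If $k\le2$ or $\nu=1$, then $B_K(n)=0$.*

*(ii) If $k\ge3$ and $\nu=2$, then $1/2\le B_K(n)\le1$.*

*(iii) If $\nu\ge3$, then $2^{(n-2k)/3-4}\le B_K(n)\le\nu n\,2^{\nu n}$.*

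*Proof.* The upper bounds are Propositions 1 and 2 and inequality (3).

For the lower bounds, we start from a *core* network with three unique minimum risk routes, and assign these routes to three shipments of $K$. We require that assigned routes start at the same node whenever the shipments share an origin, and end at the same node whenever they share a destination.

Add the at most $2k$ terminals of $K$ as new nodes, and let $R$ exceed the total risk of the core. For each chosen shipment, add access arcs of risk $R$ from its origin to the start of its route, and from the end of its route to its destination, without duplicating arcs. Give every other shipment a direct arc of risk $3R$.

A chosen shipment has a path of risk below $3R$. Any such path consists of its two access arcs and a path in the core. Its minimum risk path is therefore unique and contains its core route. It follows that enforcing tolls also enforce the three routes within the core.

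In case (iii), choose three shipments with distinct origins and distinct destinations. Take the core $G_m$ with $m=\lfloor(n-2k-2)/3\rfloor$. Give $(h,x_1)$ length $\Lambda$ and all other arcs length one. Put $\Lambda$ trucks on each of the shipments using $P_1$ and $P_2$, and one truck on every other shipment. Letting $\Lambda\to\infty$ in (4) gives $B_K(n)\ge(2^m-1)/2\ge2^{m-2}$, which implies the stated bound.

In case (ii), choose shipments 1 and 2 with distinct origins and distinct destinations, and any third shipment. As $\nu=2$, the third shares an origin or a destination with one of the first two. After exchanging 1 and 2 if necessary, $O_3=O_1$ or $D_3=D_2$. Either way, $O_3\ne O_2$ and $D_3\ne D_1$.

We may therefore assign to shipments 1, 2 and 3 the arcs $(p_1,p_2)$, $(p_2,p_3)$ and $(p_1,p_3)$ of a triangle, with risks 1, 1 and 0. Give $(p_1,p_3)$ length $\Lambda$ and all other arcs length one. Enforcing tolls satisfy $t(p_1,p_2)+t(p_2,p_3)\ge\Lambda-2$. Put $\Lambda$ trucks on each of shipments 1 and 2, and one on every other shipment. Letting $\Lambda\to\infty$ gives $B_K(n)\ge1/2$. □

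Hence, closures achieve minimum risk on every directed network with a given pattern if and only if the pattern has at most two shipments, a common origin or a common destination.

### 4.3 Longest paths do not bound the big-M constants

The linearization constraints (38)–(41) of Marcotte et al. (2007) force every toll to be at most the corresponding big-M constant. Section 4.1 of that paper derives these constants from upper bounds on longest paths. With unit lengths, one truck per shipment and cost-minimizing carriers, none of them exceeds $2L+1$.

Consider $G_9$ with unit lengths. It has 29 nodes and $2L+1=113$. By Proposition 3, $T_9\ge2^8T_1\ge512$. By (5), one of four arcs then carries a toll of at least 127.

The integer programs containing these constraints thus exclude every minimum risk solution. Since the risks are integers, they miss the true optimum whenever the regulator puts a sufficiently small weight on the carriers' costs. This concerns the general validity of the constants, and we make no claim about the results reported for Western Ontario.

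### 4.4 Tolerating a small excess of risk

In $G_m$, a very large bill may buy only a small relative reduction in risk. To quantify this, define $B_\varepsilon$ as in (1), but allow all routes whose total risk $\sum_sq_s\rho(P_s)$ is within a factor $1+\varepsilon$ of the minimum.

**Proposition 5.** *Every instance satisfies $B_\varepsilon\le1+1/\varepsilon$ for all $\varepsilon>0$. For each $\varepsilon\in(0,1/32]$, some planar directed instance with three trucks has $B_\varepsilon\ge1/(96\varepsilon)$.*

*Proof.* Let $R^*$ and $C^*\le L\sum_sq_s$ be the total risk and total travel cost of the reference routes. If $R^*=0$, it suffices to close all risky arcs. Otherwise, set $t=M\rho$ with $M=C^*/(\varepsilon R^*)$. The risk $R$ and travel cost $C$ of the carriers' response satisfy $C+MR\le C^*+MR^*$. Hence $R\le(1+\varepsilon)R^*$, and the revenue $MR$ is at most $(1+1/\varepsilon)C^*$.

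For the lower bound, take $G_m$ with $m=\lfloor\log_2(1/\varepsilon)\rfloor-2$, one truck per route and $c(h,x_1)=L/2$. The risks are integers and $R^*=2^{m+2}-4<1/\varepsilon$, so only the minimum risk routes qualify. By (4),

$$B_\varepsilon\ge\frac{2^{m-1}-1}{3}\ge\frac13\Big(\frac1{16\varepsilon}-1\Big)\ge\frac1{96\varepsilon}.\qquad\square$$

## 5 Two-Way Networks

A network is *two-way* if its arcs come in opposite pairs, called *roads*, with the same length and the same risk in both directions. Tolls may still depend on the direction. Let $B^{\leftrightarrow}(k)$ be the supremum of $B$ over two-way networks of any size with at most $k$ shipments.

### 5.1 The bill is bounded in terms of the number of shipments

In $G_m$, the routes separate and meet again many times. Unique minimum risk routes cannot do so in a two-way network.

**Proposition 6.** $B^{\leftrightarrow}(k)\le(2k^2)^{k^2+1}$.

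*Proof.* Choose $r$ symmetric. If two reference routes share two nodes, they use the same roads between these nodes. Ignoring directions, their intersection is thus empty or a single path, possibly reduced to one node.

Call a node a *junction* if it is an origin, a destination, or incident to at least three used roads. A junction in the interior of a route is an end of its intersection with some other route. Each route therefore has at most $2(k-1)$ interior junctions. Cutting the routes at the junctions produces $p\le k(2k-1)$ distinct directed segments.

Interior nodes of a segment meet exactly two used roads. Hence the segments are arc-disjoint, and every O-D path made of used arcs is a concatenation of segments.

Close the unused arcs, and take as variables the total tolls on the segments. The routes are enforced if and only if

$$t(Q)-t(P_s)\ge c(P_s)-c(Q)$$

for every shipment $s$ and every remaining path $Q$ from $O_s$ to $D_s$. This system is feasible, and Lemma 2 applies with $\sigma=p$. In the resulting solution, each truck pays at most $p^{(p+3)/2}L\le(2k^2)^{k^2+1}L$. □

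We will show that the exponent is of the right order, up to a logarithmic factor. We first force one doubling per layer of a network by prescribing many short paths. We then join these paths into a few long routes.

### 5.2 A layered network with one doubling per layer

Let $m\ge2$ and $\eta=3^{-m}/10$. The network $H_m$ has nodes $(i,l)$, where $i\in\{-1,0,\dots,m\}$ is the *layer* and $l\in\mathbb Z_5$. For each $l$, it has the following roads:

- a *ring* road between $(-1,l)$ and $(-1,l+1)$, of risk $\eta$;
- a *spoke* between $(-1,l)$ and $(0,l)$, of risk 1;
- for $1\le i\le m$ and $\tau\in\{-1,0,1\}$, a road of *type* $\tau$ between $(i-1,2l-\tau)$ and $(i,l)$, of risk $1+\tau3^i\eta$. Type 0 is omitted when $i=1$.

The roads of one type between two consecutive layers form a perfect matching. All roads between layers have risk in $[0.9,1.1]$. We call the following paths *pieces*:

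- (a) for each $l$, the path $(-1,2l+3),(-1,2l+2),(-1,2l+1),(0,2l+1),(1,l)$;
- (b) for $1\le i<m$, the ten two-road paths from layer $i-1$ to layer $i+1$ with successive types $(1,0)$ or $(1,-1)$;
- (c) the five roads of type 1 from layer $m-1$ to layer $m$.

**Lemma 3.** *Each piece has risk at most 3 and is the unique minimum risk path between its ends in $H_m$. Suppose that all lengths equal one and that the tolls make every piece cheapest in both directions. Then the tolls on the ten arcs of the roads (c) sum to at least $10(2^{m-1}-1)$.*

*Proof.* Every piece has risk at most 2.2. A path with the same ends that changes layers more often than necessary does so at least twice more, and has a larger risk. We need only consider the other paths, which settles case (c).

A piece (a) has risk $2+2\eta-3\eta$. Going the other way around the ring to the same spoke is worse. The only other possibility is to pass through $(0,2l-1)$. At best, this takes one ring road, one spoke and one road of type 1, for a risk of $2+\eta+3\eta$.

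For (b), the two-road path of types $(\tau,\tau')$ ending at $(i+1,l)$ starts at $(i-1,4l-\tau-2\tau')$. As $|\tau+2\tau'|\le3$, the only competitor of $(1,0)$ is $(-1,1)$, and the only competitor of $(1,-1)$ is $(-1,0)$. In both cases the competitor's risk is larger by $3^i\eta$.

Now give each road the sum of the costs $w$ of its two arcs. Every piece is shortest for these weights. Let $W_i(\tau)$ be the total weight of the roads of type $\tau$ between layers $i-1$ and $i$, and let $\Gamma_i=W_i(1)-W_i(-1)$.

Compare each piece (a) with the above path through $(0,2l-1)$, and sum over $l$. The spokes cancel. Each ring road occurs twice in the pieces and once in their competitors. Hence $\Gamma_1$ is at least the weight of the ring, which is at least 10.

Summing in the same way over the pieces (b) gives

$$W_i(1)+W_{i+1}(0)\le W_i(-1)+W_{i+1}(1),$$
$$W_i(1)+W_{i+1}(-1)\le W_i(-1)+W_{i+1}(0).$$

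These two inequalities add up to $2\Gamma_i\le\Gamma_{i+1}$. Therefore $W_m(1)\ge10\cdot2^{m-1}$, of which lengths account for 10. □

### 5.3 Joining the pieces into few routes

Using one shipment per piece would only give a bill of $2^{\Omega(k)}$. Instead, we fold $H_m$ into a square and let each route cross the square along a straight line, collecting many pieces on its way.

**Proposition 7.** *There is a constant $\gamma>0$ such that $B^{\leftrightarrow}(k)\ge2^{\gamma k^2}$ for all sufficiently large $k$. This holds even with unit lengths and one truck per shipment.*

*Proof.* Let $J\ge2$ and $m=J^2-2$. Assign the $J^2$ layers of $H_m$ to the points of $\{1,\dots,J\}^2$ in serpentine order, so that consecutive layers occupy adjacent points. Let $p(u)$ be the point assigned to the layer of node $u$. For a piece $Q$, let $o_Q$ and $e_Q$ be its first and last nodes, and call $p(o_Q)$ its *anchor*. All points but three anchor exactly ten pieces, and those three anchor fewer.

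*Construction.* Number the pieces at each anchor from 1 upward. The *colour* of a piece consists of its number and of its anchor's coordinates modulo 20. Index the colours by $f=1,\dots,4000$, and set

$$v_f=20M(1,f),\qquad\lambda_f=\frac{|v_f|}{4},\qquad a_f=\frac{v_f}{4|v_f|},$$

where $|\cdot|$ is the Euclidean norm. No two vectors $v_f$ are parallel. We can therefore fix an integer $M$, independent of $J$, such that

$$\lambda_g-|a_f\cdot v_g|\ge10\qquad\forall\, f\ne g.\tag{6}$$

Whenever two pieces $Q,Q'$ of colour $f$ satisfy $p(o_{Q'})=p(o_Q)+v_f$, add a road from $e_Q$ to $o_{Q'}$ with risk $\lambda_f-\rho(Q)>0$. We call it a *connector* of colour $f$. The pieces and connectors of each colour form maximal *chains*, and each piece belongs to one chain.

*Each chain is a unique minimum risk path.* Fix a colour $f$. Let $\delta$ be the risk distance in $H_m$, without connectors, and let $\psi(u)=a_f\cdot p(u)$. A ring road leaves $\psi$ unchanged, and any other road of $H_m$ changes it by at most $1/4$. Thus

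$$|\psi(u)-\psi(v)|\le\delta(u,v)/2.\tag{7}$$

Distinct pieces $Q,Q'$ of colour $f$ start at least 20 layers apart. Hence

$$\delta(o_Q,u)\ge18-3=15\qquad\forall\, u\in Q'.\tag{8}$$

Define

$$\pi(u)=\min\Big\{\psi(u)+5,\ \min_{Q\text{ of colour }f}\big(\psi(o_Q)+\delta(o_Q,u)\big)\Big\}.$$

By (7), we have $\psi\le\pi\le\psi+5$, and $\Delta\pi\le\rho$ on all arcs of $H_m$. Call an arc *tight* if $\Delta\pi=\rho$ on it.

Let $u$ lie on a piece $Q$ of colour $f$. The term of $Q$ in the minimum is at most $\psi(u)+4.5$. By (7) and (8), the term of any other piece is at least $\psi(u)+7.5$. Hence $\pi(u)=\psi(o_Q)+\delta(o_Q,u)$, and the arcs of $Q$ are tight.

A connector of colour $f$ is tight in its forward direction, because

$$\pi(o_{Q'})-\pi(e_Q)=a_f\cdot v_f-\rho(Q)=\lambda_f-\rho(Q).$$

In its backward direction, $\Delta\pi<0$. For a connector of colour $g\ne f$ from $e_Q$ to $o_{Q'}$, inequalities (6) and (7) give

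$$|\Delta\pi|\le|a_f\cdot v_g|+1.5+5\le\lambda_g-3.5<\lambda_g-\rho(Q).$$

Thus $\Delta\pi\le\rho$ on all arcs, and the only tight connectors are the forward ones of colour $f$. A chain of colour $f$ consists of tight arcs of positive risk, so it is a simple path of minimum risk.

Any minimum risk path with the same ends also consists of tight arcs. Let $Q$ be the first piece of the chain. Until it takes a connector or terminates, the path runs within $H_m$ from $o_Q$ to the last node $e$ of some piece of colour $f$. By tightness and (7),

$$\delta(o_Q,e)\le\pi(e)-\pi(o_Q)\le\delta(o_Q,e)/2+5.$$

So $\delta(o_Q,e)\le10$, and (8) gives $e=e_Q$. By Lemma 3, this portion of the path is $Q$. At most one forward connector of colour $f$ leaves $e_Q$, so the argument can be repeated piece by piece. The path is therefore the chain itself.

*Counting the chains.* If a chain of colour $f$ starts at the anchor $z$, then $z-v_f$ lies outside the square or is one of the three exceptional points. There are thus at most $\|v_f\|_1J+3$ chains of colour $f$. In all, there are at most $\kappa J$ chains, for an absolute constant $\kappa$.

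Set all lengths to one, and send one truck in each direction between the ends of each chain. This gives at most $2\kappa J$ shipments, and $L=O(J^2)$. Tolls enforcing minimum risk make every piece cheapest in both directions, and every piece is travelled in both directions. By Lemma 3,

$$B\ge\frac{10\,(2^{J^2-3}-1)}{2\kappa J\,L}.$$

Taking $J=\lfloor k/(2\kappa)\rfloor$ completes the proof. □

The constant $\gamma$ obtained in this way is very small, so the result describes a growth rate and not instances of practical size.

## Conclusion

This paper has classified O-D patterns by the tolls that carriers may have to pay for minimum risk to be reached on a fully tollable directed network. Closures suffice for one hub or two shipments. Two hubs keep each truck's bill within the network length. Three shipments with distinct origins and distinct destinations can make the bill exponential, and can invalidate big-M constants based on longest paths. A regulator can avoid this growth by accepting a relative excess risk $\varepsilon$, for a worst-case bill of order $1/\varepsilon$.

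On two-way networks, the worst-case bill for $k$ shipments is $2^{k^{2+o(1)}}$. We have not determined whether the logarithmic factor in the exponent of the upper bound is necessary, nor the exact base of the exponential in the directed case.
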